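\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\SetKwInOut{Parameter}{Parameters}

\title{A Short Proof for Differentially Private Continual Release\\ of Streaming Frequency Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A streaming algorithm is private under continual release if the whole sequence of its answers, one per timestamp, is differentially private. Epasto, Mao, Mu\~noz Medina, Mirrokni, Vassilvitskii and Zhong proved that every $\ell_p$ frequency moment can be released in this way with pure $\varepsilon$-DP, relative error $1+\eta$, polylogarithmic additive error, and space $\max(1,n^{1-2/p})$ times a polylogarithm.

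We give a short, self-contained proof of their theorem for all $p\in[0,\infty)$. The private part of the algorithm keeps one running sum and compares it with random thresholds drawn before the stream begins. An explicit formula shows that the log-probability of any set of outputs is Lipschitz in the numbers fed to this part. That one inequality handles the change of a stream item, the approximation error of the sketch, and the event that the sketch fails. The sketch is a single estimator for all $p$, and we analyze it from scratch.
\end{abstract}

\section{Introduction}

Statistics of sensitive data often have to be published while the data is still arriving. The continual release model~\cite{DNPR10,CSS11} asks that all the published values together reveal little about any one item. The streaming model asks that they be computed in far less memory than the data occupies. Frequency moments~\cite{AMS96} are the standard test case for the second requirement, and Epasto et al.~\cite{EMM23} showed that they can be estimated under both at once. This paper gives a simpler proof of that result.

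\subsection{Computational Model}

The input is a stream $a_1,\dots,a_T\in\U\cup\{\perp\}$, where $T\ge2$, the universe $\U$ has size $n$, and $\perp$ marks an empty timestamp. After reading $a_t$, the algorithm must publish an estimate of the $\ell_p$ frequency moment $F_t$ of $(a_1,\dots,a_t)$. As in~\cite{EMM23,GTZ26}, the stream is fixed in advance, and space is counted in words, each holding a counter or a real number such as a noise sample.

\subsection{Our Results and Comparison to Prior Work}

Throughout, $\varepsilon\in(0,1]$, $\eta,\xi\in(0,0.5)$, and
\[
q=\max(1,p),\qquad
\phi=\begin{cases}1&p\le2,\\ n^{1-2/p}&p>2,\end{cases}\qquad
\Lambda=\frac{\log(Tn/\xi)}{\eta\varepsilon}.
\]

\begin{theorem}[$\ell_p$ Frequency moment, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Fix $p\ge0$. Some $\varepsilon$-DP continual release algorithm uses space $\phi\cdot\Lambda^{O(1)}$ and, with probability at least $1-\xi$, outputs a $(1+\eta,\Lambda^{O(q)})$-approximation to $F_t$ at all timestamps $t$.
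\end{theorem}

This contains the main theorem of~\cite[Theorem~1.1 and Section~5.4]{EMM23}, whose space bound is $\phi\cdot\Lambda^{O(q)}$. The proof there builds private algorithms for distinct elements, CountSketch, heavy hitters and low frequency counts on top of private summing, and combines them in a level set analysis. We use none of these private primitives.

The simplest earlier route that we know, and the work closest to ours, is the reduction of Gogate, Tomashevsky and Zhou~\cite{GTZ26}. We share its outline: run a very accurate non-private estimator, and reveal only when it passes geometrically spaced thresholds. To reach pure privacy, their argument needs
\begin{enumerate}
\item the privacy and accuracy analysis of the sparse vector technique;
\item a clipping radius and a noise scale for each threshold, found from a fixed-point equation, and a sensitivity bound for the clipped estimates;
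\item a passage from privacy on good random seeds to $(\varepsilon,\delta)$-DP;
\item a further conversion of the mechanism that removes $\delta$.
\end{enumerate}
Here Lemma~\ref{lem:lipschitz}, which is proved by subtracting two fractions, does the privacy work of all four steps. All thresholds have the same noise distribution, no noise is drawn during the stream, and the algorithm is purely private as it stands. We claim no better bounds than~\cite{GTZ26}.

A reduction also needs non-private estimators, such as those of~\cite{BJKST02,Ind06,IW05}. So that no work is left to a citation, Section~\ref{sec:sketch} proves what we need for all $p$ in about a page. A reader who grants these estimators, as~\cite{GTZ26} does, can skip that section and Section~\ref{sec:tools}.

\subsection{Our Techniques}

\xhdr{Thresholding a running sum.}
A noisy threshold alone does not hide when a sequence $y_t$ crosses it, because a crossing can only occur when $y_t$ moves. We instead apply the threshold to $A_t=\sum_{s\le t}B^{y_s}$ for a large base $B$. Then $\log_BA_t$ is close to $\max_{s\le t}y_s$, but $A_t$ moves at every step, and a small perturbation of $y$ changes each increment by a factor close to $1$. The same then holds for the probability of each crossing time.

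\xhdr{One inequality for three perturbations.}
We let $y_t$ be the logarithm of the estimated moment, rescaled and truncated to a short interval. On this scale, changing a stream item is a tiny perturbation, and so is the relative error of the sketch. A failure of the sketch is a perturbation of polylogarithmic size, so it changes probabilities by a factor of at most $e^{\mathrm{polylog}}$. Polylogarithmically many repetitions make failure rare enough to cancel that factor.

\xhdr{One sketch for all $p$.}
We make $2r$ copies of each frequency and divide each copy by $u^{1/p}$, with $u$ uniform in $(0,1]$. The $r$-th largest result is about $(2F_t)^{1/p}$, which is large enough for CountSketch to read.

\subsection{Related Work}

Fichtenberger, Henzinger and Ost~\cite{FHO21} used geometric thresholds to release monotone functions privately, without a space constraint. Blocki et al.~\cite{BGMZ23} and T\v{e}tek~\cite{Tet22} made approximation algorithms private outside the continual release model. Our use of an exponential moment of the estimation error follows T\v{e}tek. Cohen et al.~\cite{CGMS26} describe an $(\varepsilon,\delta)$-DP reduction for monotone functions based on sketch switching and target charging.

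The distribution~\eqref{eq:law} of our crossing times is not new. Durfee~\cite[Lemma~3.3]{Dur23} derived it for the sparse vector technique with Gumbel noise, a variant also used in~\cite{CNN22}, and proved privacy from it. We sample from it directly with one random number. Truncated logarithms were used to control sensitivity by Dwork, Su and Zhang~\cite{DSZ21}.

Section~\ref{sec:sketch} is assembled from known ideas. Random scaling followed by CountSketch is precision sampling~\cite{AKO11}; see also~\cite{CPW20}. Estimating a total from an order statistic, and doing so with pairwise independence, comes from~\cite{BJKST02,DLT05,Tho13}. Duplication of coordinates appears in~\cite{JW18}.

\section{Preliminaries}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, and $y\in e^{\pm\theta}x$ for $e^{-\theta}x\le y\le e^{\theta}x$. A $(\mu,\Gamma)$-approximation to $x$ is a number in $[x/\mu-\Gamma,\ \mu x+\Gamma]$. The $r$-th largest entry of a vector $x$ is $x_{(r)}$.

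\subsection{Differential Privacy}

Two streams are \emph{neighboring} if they differ in at most one timestamp. An algorithm $\mathcal A$ is $\varepsilon$-DP if $\Pr[\mathcal A(\mathcal S)\in\mathcal O]\le e^{\varepsilon}\Pr[\mathcal A(\mathcal S')\in\mathcal O]$ for all neighboring $\mathcal S,\mathcal S'$ and all sets $\mathcal O$, where $\mathcal A(\mathcal S)$ is the sequence of all $T$ outputs.

\subsection{Functions to Compute}

Let $f_a$ be the number of occurrences of $a$ among $a_1,\dots,a_t$. Then $F_t=\sum_{a\in\U}f_a^p$, with $0^0=0$.

\begin{observation}\label{obs:norm}
The value $F_t^{1/q}$ is nondecreasing in $t$, lies in $[0,T]$, and differs by at most $1$ between neighboring streams.
\end{observation}
\begin{proof}
Adding one occurrence raises this value by an amount in $[0,1]$. This is the triangle inequality if $p\ge1$, and follows from $(x+1)^p\le x^p+1$ if $p<1$. The first two claims follow. For the third, each of two neighboring prefixes is obtained from their common part by adding at most one occurrence.
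\end{proof}

\subsection{Probability Tools}\label{sec:tools}

A pairwise independent hash function, uniform on a range whose size is a power of two, takes $O(1)$ words. We also use the \emph{median trick}: if independent estimates each lie in a given interval with probability at least $2/3$, then by Hoeffding's inequality the median of $O(\log(1/\delta))$ of them does so with probability at least $1-\delta$.

\begin{lemma}[CountSketch~\cite{CCF02}]\label{lem:cs}
Let $D\ge2$ and $m\ge1$. Under additive updates to the entries of $x\in\mathbb R^D$, a sketch of $O(m\log D)$ words provides estimates $\hat x_i$ with the following property. For any fixed $x$ and any set $H$ of at most $m$ indices, $\|\hat x-x\|_\infty^2\le\frac1m\sum_{j\notin H}x_j^2$ with probability at least $0.95$.
\end{lemma}
\begin{proof}
Let $w\in[6m,12m)$ be a power of two. Independently draw pairwise independent $h:[D]\to[w]$ and $s:[D]\to\{\pm1\}$. Keep the counters $z_b=\sum_{j:h(j)=b}s(j)x_j$, and estimate $x_i$ by $s(i)z_{h(i)}$. Some index of $H\setminus\{i\}$ lands in the bucket of $i$ with probability at most $m/w\le1/6$. The contribution of the indices outside $H\cup\{i\}$ to that bucket has second moment at most $\frac1w\sum_{j\notin H}x_j^2$, so its square exceeds the claimed bound with probability at most $1/6$. Take the median of $O(\log D)$ repetitions and a union bound over $i$.
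\end{proof}

\section{Continual Release of a Running Maximum}\label{sec:max}

This section contains the only step that adds noise for privacy.

\medskip
\begin{algorithm}[H]
\caption{Running Maximum via Random Thresholds}\label{alg:max}
\KwIn{An integer $k\ge1$ and a stream of numbers $y_1,\dots,y_T\in[0,k]$.}
\Parameter{$B=4kT/\xi$.}
Draw independent $Z_1,\dots,Z_k$ with $\Pr[Z_j>z]=1/(1+z)$ for $z\ge0$. Let $A_0\gets0$.\\
\For{$t=1$ \KwTo $T$}{
  $A_t\gets A_{t-1}+B^{y_t}$.\\
  Output $N_t=|\{j\in[k]: Z_jB^j\le A_t\}|$.
}
\end{algorithm}

\begin{lemma}[Lipschitz guarantee]\label{lem:lipschitz}
Let $c=3k\ln B$. Fix a set of output sequences, and let $R(y)$ be the probability that the output of Algorithm~\ref{alg:max} on input $y$ belongs to it. Then for all $y,y'\in[0,k]^T$,
\[
R(y)\le e^{c\|y-y'\|_\infty}R(y').
\]
\end{lemma}
\begin{proof}
Let $\tau_j$ be the first $t\in[T]$ with $Z_jB^j\le A_t$, or $\infty$ if there is none. The times $\tau_1,\dots,\tau_k$ are independent, and they determine the output because $A_t$ increases. For $0\le t\le T$ we have $\Pr[\tau_j>t]=B^j/(B^j+A_t)$. Hence
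\begin{equation}\label{eq:law}
\Pr[\tau_j=t]=\frac{B^j\cdot B^{y_t}}{(B^j+A_{t-1})(B^j+A_t)},
\qquad
\Pr[\tau_j=\infty]=\frac{B^j}{B^j+A_T}.
\end{equation}
Let $d=\|y-y'\|_\infty$. Replacing $y$ by $y'$ changes each $B^{y_t}$, and so each $B^j+A_t$, by a factor in $[B^{-d},B^d]$. Each probability in~\eqref{eq:law} therefore changes by a factor of at most $B^{3d}$, and the probability of each value of $(\tau_1,\dots,\tau_k)$ by a factor of at most $B^{3kd}=e^{cd}$.
\end{proof}

\begin{lemma}[Approximation guarantee]\label{lem:max}
With probability at least $1-\xi/2$, $|N_t-\max_{s\le t}y_s|\le2$ for all $t\in[T]$.
\end{lemma}
\begin{proof}
Except with probability $k(T/B+1/B)\le\xi/2$, every $Z_j$ lies in $(T/B,B]$, so that $TB^{j-1}<Z_jB^j\le B^{j+1}$. For $M=\max_{s\le t}y_s\in[0,k]$ we have $B^M\le A_t\le TB^M$. Thus $N_t$ counts every $j\in[k]$ with $j\le M-1$ and none with $j\ge M+1$.
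\end{proof}

\section{Non-Private $\ell_p$ Moment Estimation}\label{sec:sketch}

We first estimate $F_t$ at one timestamp with constant probability, for $p>0$.

\medskip
\begin{algorithm}[H]
\caption{Moment Estimation via an Order Statistic}\label{alg:sketch}
\KwIn{A stream $a_1,\dots,a_T$, an exponent $p>0$, and an accuracy $\beta\in(0,1/4]$.}
\Parameter{$r=\lceil100/\beta^2\rceil$, \ $D=2rn$, \ the least power of two $P\ge D$, \ $K=40r(1+\ln P)$, \ $m=\lceil2r\phi Kq^2/\beta^2\rceil$.}
Draw pairwise independent $u_i$, uniform on $\{1/P,2/P,\dots,1\}$, for the $D$ indices $i\in\U\times[2r]$.\\
Start an independent CountSketch (Lemma~\ref{lem:cs}), with parameter $m$, of the vector $x=0\in\mathbb R^D$.\\
\For{$t=1$ \KwTo $T$}{
  If $a_t\ne{\perp}$, add $u_i^{-1/p}$ to $x_i$ for each $i\in\{a_t\}\times[2r]$.\\
  Output $\frac12|\hat x_{(r)}|^p$.
}
\end{algorithm}

\begin{lemma}\label{lem:sketch}
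For each $t$, the output of Algorithm~\ref{alg:sketch} lies in $e^{\pm3\beta}F_t$ with probability at least $2/3$.
\end{lemma}
\begin{proof}
Write $F=F_t$ and $V=F^{1/p}$. If $F=0$, all counters are zero and so is the output. Assume $F>0$, and note that $x_i^p=f_a^p/u_i$ for $i\in\{a\}\times[2r]$.

\xhdr{The order statistic.}
For $v\in\{1-\beta,1+\beta\}$, let $C_v$ count the indices with $x_i^p\ge2F/v$, that is, with $u_i\le vf_a^p/(2F)$. These $D$ cutoffs lie in $[0,1]$ and sum to $vr$. Each index is counted with probability within $1/P$ of its cutoff, so $|\E C_v-vr|\le1\le\beta r/2$. Pairwise independence gives $\mathrm{Var}\,C_v\le\E C_v\le2r$. By Chebyshev's inequality, $|C_v-\E C_v|<\beta r/2$ except with probability $8/(\beta^2r)\le0.08$. So, except with probability $0.16$, we have $C_{1-\beta}<r<C_{1+\beta}$, and therefore
\begin{equation}\label{eq:order}
\frac{2F}{1+\beta}\le x_{(r)}^p\le\frac{2F}{1-\beta}.
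\end{equation}

\xhdr{The CountSketch error.}
Since $\E[1/u_i]=\sum_{l\in[P]}1/l\le1+\ln P$, Markov's inequality gives $\sum_i(x_i/V)^p\le K$ except with probability $0.05$. Fix such a $u$. The set $H=\{i:x_i>V\}$ has size at most $K\le m$. The sum $\sum_{i\notin H}(x_i/V)^2$ is at most $K$ if $p\le2$, term by term, and at most $D^{1-2/p}K^{2/p}$ if $p>2$, by H\"older's inequality. Both bounds are at most $2r\phi K$. By Lemma~\ref{lem:cs}, except with a further probability $0.05$,
\begin{equation}\label{eq:error}
\|\hat x-x\|_\infty\le\beta V/q.
\end{equation}

With probability at least $0.74$, both~\eqref{eq:order} and~\eqref{eq:error} hold. Then $x_{(r)}\ge V$, and so $|\hat x_{(r)}-x_{(r)}|\le\|\hat x-x\|_\infty\le(\beta/q)x_{(r)}$. The ratio of the output to $F$ thus lies between
\[
\frac{(1-\beta/q)^p}{1+\beta}\ge e^{-3\beta}
\qquad\text{and}\qquad
\frac{(1+\beta/q)^p}{1-\beta}\le e^{3\beta}.\qedhere
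\]
\end{proof}

\begin{theorem}[Non-private moment estimation]\label{thm:sketch}
Let $p\ge0$, $\theta\in(0,1]$ and $\delta\in(0,0.5)$. In space $O(\phi q^2\theta^{-6}\log^2(2n/\theta)\log(T/\delta))$, one can maintain estimates $\hat F_t\ge0$ such that, with probability at least $1-\delta$, $\hat F_t\in e^{\pm\theta}F_t$ for all $t\in[T]$.
\end{theorem}
\begin{proof}
Let $\beta=\theta/4$ and replace $p$ by $\max(p,\beta/\ln T)>0$. This leaves $q$ and $\phi$ unchanged. It changes $F_t$ by a factor of at most $e^\beta$, since nonzero frequencies lie in $[1,T]$. Output the median of $O(\log(T/\delta))$ independent copies of Algorithm~\ref{alg:sketch}, and apply Lemma~\ref{lem:sketch} with a union bound over $t$. Each copy takes $O(m\log D)$ words, because $\hat x_{(r)}$ can be found by scanning the indices and keeping the $r$ largest estimates.
\end{proof}

\section{Continual Release of $\ell_p$ Frequency Moments}\label{sec:main}

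We now pass the estimates of Section~\ref{sec:sketch}, on a logarithmic scale, to Algorithm~\ref{alg:max}.

\medskip
\begin{algorithm}[H]
\caption{Private $\ell_p$ Frequency Moment Estimation}\label{alg:main}
\KwIn{A stream $a_1,\dots,a_T$ and an exponent $p\ge0$.}
\Parameter{$\alpha=\eta/(6q)$, \ $k=\lceil(\ln T)/\alpha\rceil$, \ $c$ as in Lemma~\ref{lem:lipschitz}, \ $\sigma=\varepsilon/(5c)$, \ $\gamma=1/(\alpha\sigma)$.}
Define $L(x)=\min\{k,\ \alpha^{-1}\ln\max(1,x/\gamma)\}$.\\
Start the estimator of Theorem~\ref{thm:sketch} with $\theta=\alpha\sigma$ and $\delta=(\varepsilon/5)e^{-ck}$.\\
Start Algorithm~\ref{alg:max} with independent randomness.\\
\For{$t=1$ \KwTo $T$}{
  Give $a_t$ to the estimator and obtain $\hat F_t$.\\
  Give $y_t=L(\hat F_t^{1/q})$ to Algorithm~\ref{alg:max} and obtain $N_t$.\\
  Output $(\gamma e^{\alpha N_t})^q$.
}
\end{algorithm}
\medskip

Note that $\sigma\le1$, $\gamma\ge1$ and $\delta\le1/B\le\xi/2$. Let $g_t=L(F_t^{1/q})$ be the exact counterpart of $y_t$, and let $\Delta=\|y-g\|_\infty$. The function $L$ takes values in $[0,k]$, and multiplying its argument by a factor in $e^{\pm\alpha\sigma}$ moves it by at most $\sigma$. By Theorem~\ref{thm:sketch},
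\begin{equation}\label{eq:delta}
\Delta\le k\ \text{ always},\qquad \Pr[\Delta>\sigma]\le\delta.
\end{equation}

\begin{lemma}[DP guarantee]\label{lem:dp}
Algorithm~\ref{alg:main} is $\varepsilon$-DP.
\end{lemma}
\begin{proof}
The output is a fixed function of $(N_1,\dots,N_T)$. Fix a set of such sequences, and let $R$ be as in Lemma~\ref{lem:lipschitz}. The probability of this set is $\E R(y)$, where the expectation is over the randomness of the estimator. By~\eqref{eq:delta},
\[
\E e^{c\Delta}\le e^{c\sigma}+\delta e^{ck}=e^{\varepsilon/5}+\varepsilon/5\le e^{2\varepsilon/5},
\]
and by Jensen's inequality $\E e^{-c\Delta}\ge1/\E e^{c\Delta}\ge e^{-2\varepsilon/5}$. Lemma~\ref{lem:lipschitz} gives $R(y)\in e^{\pm c\Delta}R(g)$, and $g$ is not random. Hence $\E R(y)\in e^{\pm2\varepsilon/5}R(g)$ for every stream.

Let $y',g'$ belong to a neighboring stream. The slope of $L$ is at most $1/(\alpha\gamma)=\sigma$, so $\|g-g'\|_\infty\le\sigma$ by Observation~\ref{obs:norm}. Using Lemma~\ref{lem:lipschitz} again in the middle step,
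\[
\E R(y)\le e^{2\varepsilon/5}R(g)\le e^{3\varepsilon/5}R(g')\le e^{\varepsilon}\,\E R(y').\qedhere
\]
\end{proof}

\begin{lemma}[Approximation guarantee]\label{lem:acc}
With probability at least $1-\xi$, the output of Algorithm~\ref{alg:main} is a $(1+\eta,2\gamma^q)$-approximation to $F_t$ for all $t\in[T]$.
\end{lemma}
\begin{proof}
With probability at least $1-\xi$, we have $\Delta\le\sigma\le1$ and the conclusion of Lemma~\ref{lem:max} holds. By Observation~\ref{obs:norm}, $g$ is nondecreasing, so $|N_t-g_t|\le3$ for all $t$. Since $F_t^{1/q}\le T$, the cap at $k$ does not affect $g_t$, and $(\gamma e^{\alpha g_t})^q=\max(\gamma^q,F_t)$. The output is within a factor $e^{3\alpha q}=e^{\eta/2}\le1+\eta$ of this number.
\end{proof}

\begin{theorem}[Streaming continual release of $\ell_p$ frequency moments]\label{thm:main}
Let $p\ge0$, $\varepsilon\in(0,1]$ and $\eta,\xi\in(0,0.5)$. Algorithm~\ref{alg:main} is $\varepsilon$-DP under continual release. With probability at least $1-\xi$, its output at every timestamp $t$ is a $(1+\eta,\Gamma)$-approximation to $F_t$, where
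\[
\Gamma=\left(O\!\left(\frac{q^2\log(T)\log(qT/(\eta\xi))}{\eta^2\varepsilon}\right)\right)^{q}\le(q\Lambda)^{O(q)}.
\]
It uses space $\phi\cdot(q\Lambda)^{O(1)}$. All implied constants are absolute.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:dp} and~\ref{lem:acc}, where $\gamma=15k\ln(4kT/\xi)/(\alpha\varepsilon)$ and $k=O(q\log(T)/\eta)$. Algorithm~\ref{alg:max} stores $O(k)$ words. The estimator takes $\phi\cdot(q\Lambda)^{O(1)}$ words by Theorem~\ref{thm:sketch}, because $1/\theta=\gamma$ and $\ln(1/\delta)=ck+\ln(5/\varepsilon)$ are both at most $(q\Lambda)^{O(1)}$.
\end{proof}

For fixed $p$, this is Theorem~\ref{thm:informal}.

\begin{remark}[Range of the parameters]\normalfont
Neither $\varepsilon\le1$ nor the explicit dependence on $q$ is a loss relative to~\cite{EMM23}. For $\varepsilon>1$, run the algorithm with $\varepsilon=1$. The statement in~\cite{EMM23} must also be read with $\min(\varepsilon,1)$, or its space bound would tend to zero.

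That statement also suppresses factors depending only on $p$, and a factor $p^{\Omega(p)}$ in the additive error is necessary. To see this, take an integer $p\ge2$ and let $T=p$, $n=1$, $\varepsilon=1$, $\eta=\xi=1/4$. There are neighboring streams with final moments $p^p$ and $(p-1)^p\le p^p/e$. If $\Gamma\le p^p/6$, no answer is valid for both, and privacy would force $3/4\le e/4$, which is false.
\end{remark}

\end{document}
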